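\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\I{\mathbb I}
\def\C{\mathcal C}
\def\Cp{\mathbb C_+}
\def\Llin{\mathcal L_{\mathrm{lin}}}
\def\Lquad{\mathcal L_{\mathrm{quad}}}
\def\Plin{\mathcal P_{\mathrm{lin}}}
\def\Pquad{\mathcal P_{\mathrm{quad}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{The Stepsize Landscapes of Primal-Dual Douglas-Rachford on Linear Problems and a Lower Bound for Spectral Stepsize Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

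\begin{document}
\maketitle

\begin{abstract}
We determine how the asymptotic rate of the primal-dual Douglas-Rachford method can depend on its two constant stepsizes $t$ and $s$. The problems are linear and of arbitrary finite dimension. Rates are considered on compact ranges of stepsizes, up to a constant factor and up to uniform approximation. For monotone problems, every nonnegative continuous function occurs. For strongly convex quadratic problems, a continuous function occurs if and only if, for each fixed product $ts$, it extends in the variable $\sqrt{t/s}$ to a nonnegative superharmonic function on the right half-plane. In particular, the dependence on a single stepsize $t=s$ is arbitrary. We then consider searches which inspect the iteration count and a dominant eigenpair at $k$ pairs of stepsizes. If some stepsize $t=s\in[1,2]$ halves the error in $N$ iterations, the best count which such a search can guarantee on strongly convex quadratic problems is of order $N+N^2/k^2$.
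\end{abstract}

\noindent\textbf{Keywords.} Douglas-Rachford method, primal-dual method, stepsize selection, spectral radius, superharmonic functions, lower bounds

\noindent\textbf{AMS classification.} 47H05, 65K05, 90C25, 31A15

\section{Introduction}
Heuristics for the stepsizes of splitting methods are guided by the picture of a ``sweet spot'': the method gets faster as the stepsize approaches a good value and slower as it moves on. Lorenz, Marquardt and Naldi \cite{LMN} look for such a spot for the primal-dual Douglas-Rachford (DR) method \cite{OV}. They see no way to minimize the spectral radius of the iteration explicitly, and they derive an adaptive rule from an eigenvector instead. Here we ask how far this approach can be taken. We find all shapes that the rate can have as a function of the stepsizes, and we determine how much a search can gain from inspecting dominant eigenvectors.

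The setting is the following. The optimality conditions for the convex problem $\min_x f(x)+g(Kx)$ take the form $0\in(A+B)z$ with
\begin{equation}\label{splitting}
A=\begin{bmatrix}\partial f&0\\0&\partial g^*\end{bmatrix},\qquad
B=\begin{bmatrix}0&K^T\\-K&0\end{bmatrix}.
\end{equation}
Given stepsizes $t,s>0$, put $\Delta=\diag(t\I,s\I)$ and write $J_T=(\I+T)^{-1}$. The primal-dual DR method iterates the map
\[
F_\Delta=\I+J_{\Delta B}(2J_{\Delta A}-\I)-J_{\Delta A}.
\]
As in \cite[Section 4]{LMN}, we study the case in which $A$ is a matrix.

\begin{definition}[Linear and quadratic problems]
A \emph{linear problem} consists of matrices $P\in\R^{n\times n}$, $Q\in\R^{m\times m}$ and $K\in\R^{m\times n}$ such that $P+P^T$ and $Q+Q^T$ are positive definite. Its operators are $A=\diag(P,Q)$ and $B$ from \eqref{splitting}. It is a \emph{quadratic problem} if $P$ and $Q$ are symmetric.
\end{definition}

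Quadratic problems belong to the smooth and strongly convex functions $f(x)=\frac12\langle Px,x\rangle$ and $g(y)=\frac12\langle Q^{-1}y,y\rangle$. The \emph{rate} of a linear problem is
\[
r(t,s):=-\log\rho(F_\Delta)\in(0,\infty],
\]
where $\rho$ is the spectral radius. Asymptotically, the number of iterations per digit of accuracy is proportional to $1/r(t,s)$. The analysis in \cite{LMN} uses the similar matrix $H_\Delta=J_{\Delta A}F_\Delta(\I+\Delta A)$.

The ratio and the product of the stepsizes will behave very differently, so throughout the paper we write
\[
\sigma=\sqrt{t/s},\qquad \tau=\sqrt{ts},\qquad\text{that is,}\qquad t=\tau\sigma,\qquad s=\tau/\sigma .
\]
We fix $\Omega=\Sigma\times\Gamma$, where $\Sigma,\Gamma\subset(0,\infty)$ are compact intervals and $\Sigma$ has positive length. When stepsizes are compared on one problem, only quotients of rates matter. This suggests the following notion.

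\begin{definition}[Stepsize landscape]\label{def-landscape}
A continuous function $\varphi:\Omega\to[0,\infty)$ is a \emph{landscape} if for every $\eps>0$ there are a linear problem, of any dimension, and a number $\lambda>0$ such that
\[
|\lambda\, r(\tau\sigma,\tau/\sigma)-\varphi(\sigma,\tau)|\le\eps\qquad\text{for all }(\sigma,\tau)\in\Omega .
\]
The set of landscapes is denoted by $\Llin$. We write $\varphi\in\Lquad$ if the problems can be chosen quadratic.
\end{definition}

\subsection{Related works}
The DR method for monotone operators is due to Lions and Mercier \cite{LM}, and the version with two stepsizes comes from \cite{OV}. Most of what is known about good stepsizes concerns special classes of problems. Tight worst-case rates under strong convexity and smoothness, together with the stepsizes that optimize them, are given in \cite{GB}. For the alternating direction method of multipliers, optimal parameters for certain quadratic problems are computed in \cite{GTSJ}, and the worst-case cost of other parameters is estimated from both sides in \cite{NLRPJ}.

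Closest to our question are the works that aim at the spectral radius of an individual problem. Lorenz and Tran-Dinh \cite{LT} exhibit a sweet spot numerically, locate the eigenvalues in a disc and deduce a rule for one stepsize. This is carried over to two stepsizes in \cite{LMN}. Fercoq \cite{Fercoq} estimates the spectral radius of the primal-dual hybrid gradient method during the run and uses it for a local search over the ratio of the stepsizes. We are not aware of an earlier description of the possible landscapes, or of a lower bound for such searches.

Several of our tools are borrowed. The subharmonicity of the spectral radius is Vesentini's theorem \cite{Vesentini}. Converse results for arbitrary analytic families of Hilbert space operators go back to S\l odkowski \cite{Slodkowski}, whereas our matrices have to be DR iterations. Products of the factors $(\sigma-a)/(\sigma+a)$ are the error functions of alternating direction methods \cite{Wachspress}, and representing a passive system by a Schur complement is a standard device in network synthesis \cite{AV}. The example in Section~\ref{sec-search} rests on an effect known in physics \cite{FW}: two oscillators with a common damper have an undamped combination when their frequencies agree.

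\subsection{Paper organization and contribution}
Section~\ref{sec-slow} shows that slowly converging problems can imitate the spectrum of a rather general matrix pencil.

Section~\ref{sec-landscapes} determines both sets of landscapes. The set $\Llin$ contains every nonnegative continuous function (Theorem~\ref{thm-lin}). Our main result, Theorem~\ref{thm-quad}, says that a continuous function lies in $\Lquad$ exactly if
\[
\varphi(\sigma,\tau)=\int_\Sigma\log\Big|\frac{\sigma+a}{\sigma-a}\Big|\,d\mu_\tau(a)
\]
with finite measures $\mu_\tau\ge0$. Thus convexity restricts the dependence on the ratio $t/s$, but it does not relate different values of the product $ts$. Along the three families of stepsizes shown in \cite[Figure 4.1]{LMN}, namely $t=s$, fixed $s$ and fixed $t$, every continuous shape occurs (Corollary~\ref{cor-lines}). We also obtain all landscapes of the classical DR method for two symmetric positive definite matrices (Corollary~\ref{cor-classical}).

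Section~\ref{sec-search} turns to actual iteration counts. It treats searches that see the iteration count and a dominant eigenpair at $k$ pairs of stepsizes, on quadratic problems of unrestricted dimension for which some $t=s\in[1,2]$ halves the error in $N$ iterations. No such search, even a randomized one, can guarantee a count of smaller order than $N+N^2/k^2$, and a uniform grid attains this order (Theorem~\ref{thm-search}).

All results are about constant stepsizes, such as the limits of the adaptive stepsizes of \cite{LMN}.

\section{Slow linear problems and their rates}\label{sec-slow}
This section provides the problems from which all landscapes will be built.

A real matrix $X$ is monotone if $\langle Xx,x\rangle\ge0$ for all $x$. We write $\C(X):=(\I-X)(\I+X)^{-1}$ for the Cayley transform. It satisfies $\C(\C(X))=X$ and, for invertible $X$, $\C(X^{-1})=-\C(X)$. For monotone $X$ we have $\|\C(X)\|\le1$, with strict inequality if $X+X^T$ is positive definite. For skew-symmetric $X$ the matrix $\C(X)$ is orthogonal. Since $\Delta^{1/2}B\Delta^{1/2}=\tau B$, the iteration matrix is similar to
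\begin{equation}\label{scaled}
F(t,s):=\Delta^{-1/2}F_\Delta\Delta^{1/2}=\tfrac12\Big(\I+\C(\tau B)\diag\big(\C(tP),\C(sQ)\big)\Big).
\end{equation}

It is convenient to allow a limiting case, in which half of the primal variable is forced to vanish. A \emph{constrained problem} consists of monotone $P,Q\in\R^{n\times n}$ and $K=[K_1\ K_2]$ with $K_1,K_2\in\R^{n\times n}$. Its iteration matrix is
\begin{equation}\label{constrained}
F(t,s):=\tfrac12\Big(\I+\C(\tau B)\diag\big(\C(tP),-\I,\C(sQ)\big)\Big),
\end{equation}
and its rate is $-\log\rho(F(t,s))$. Uniformly on compact sets of stepsizes, \eqref{constrained} is the limit for $\eta\downarrow0$ of the matrices \eqref{scaled} of the linear problems
\begin{equation}\label{regularized}
\big(\diag(P+\eta\I,\eta^{-1}\I),\ Q+\eta\I,\ K\big).
\end{equation}
These problems are quadratic if $P$ and $Q$ are symmetric.

Every vector $w$ can be written uniquely as $w=z+a$ with $z=(x,0,y)$ and $a=(tPx,\xi,sQy)$. The block diagonal matrix in \eqref{constrained} maps $w$ to $z-a$. Therefore $F=F(t,s)$ satisfies
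\begin{align}
(\I+\tau B)Fw&=z+\tau Ba=\big(x+\tau sK_1^TQy,\ \ \tau sK_2^TQy,\ \ y-\tau tK_1Px-\tau K_2\xi\big),\label{eq-F}\\
(\I+\tau B)(\I-F)w&=a+\tau Bz=\big(tPx+\tau K_1^Ty,\ \ \xi+\tau K_2^Ty,\ \ sQy-\tau K_1x\big).\label{eq-IF}
\end{align}

We need one standard fact from perturbation theory.

\begin{lemma}\label{lem-schur}
Let $\beta_j\downarrow0$ and consider complex matrices
\[
X^j=\begin{bmatrix}\beta_j^2X^j_{11}&\beta_jX^j_{12}\\ \beta_jX^j_{21}&X^j_{22}\end{bmatrix},\qquad X^j_{pq}\to X_{pq},
\]
where $X_{22}$ is invertible. Then the eigenvalues of $X^j$ split into two groups. The first group, divided by $\beta_j^2$, converges to the eigenvalues of $X_{11}-X_{12}X_{22}^{-1}X_{21}$. The second group converges to the eigenvalues of $X_{22}$.
\end{lemma}
\begin{proof}
Let $d$ be the size of $X_{11}$. Since $X^j\to\diag(0,X_{22})$, exactly $d$ eigenvalues tend to zero, and the others tend to those of $X_{22}$. Moreover,
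\[
\beta_j^{-2d}\det(X^j-\beta_j^2\nu\I)=\det\begin{bmatrix}X^j_{11}-\nu\I&X^j_{12}\\X^j_{21}&X^j_{22}-\beta_j^2\nu\I\end{bmatrix}
\]
converges locally uniformly in $\nu$ to $\det X_{22}\cdot\det(X_{11}-X_{12}X_{22}^{-1}X_{21}-\nu\I)$. Hurwitz's theorem gives the claim on the first group.
\end{proof}

In our applications the blocks depend on $(\sigma,\tau)\in\Omega$ and converge uniformly to continuous limits. The conclusion then holds uniformly on $\Omega$, as one sees by applying the lemma along convergent sequences in $\Omega$.

Let $\alpha(X)$ denote the smallest real part of an eigenvalue of $X$.

\begin{definition}[Pencil]
A \emph{pencil} is a matrix function
\[
W(\sigma,\tau)=\sigma D_1+\sigma^{-1}D_2+i(L_0+\tau^2L_1)
\]
with real monotone $D_1,D_2$ and real symmetric $L_0,L_1$. It is \emph{symmetric} if $D_1$ and $D_2$ are symmetric. By $\Plin$ and $\Pquad$ we denote the closures in $C(\Omega)$ of the sets of functions $\alpha(W)$, where $W$ runs through all pencils and all symmetric pencils, respectively.
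\end{definition}

The following is the main lemma of this section.

\begin{lemma}\label{lem-main}
If $\psi\in\Plin$, then $(\sigma,\tau)\mapsto\tau\psi(\sigma,\tau)$ belongs to $\Llin$. If $\psi\in\Pquad$, it belongs to $\Lquad$.
\end{lemma}
\begin{proof}
The sets of landscapes are closed, so we may assume that $\psi=\alpha(W)$ for a pencil $W$ of size $n$. Adding a real multiple of $\I$ to $L_1$ does not change $\alpha(W)$, so we may also assume that $L_1$ is negative semi-definite. For $\eps,\theta>0$ consider the constrained problem with
\[
P=2\theta\eps D_1,\qquad Q=2\theta\eps D_2,\qquad K_1=\theta(\I+\eps L_0),\qquad K_2=(-2\eps L_1)^{1/2}.
\]
All limits below are uniform on $\Omega$.\medskip

\noindent\textbf{1. The limit $\theta\to0$ for fixed $\eps$:}
We use the variables $(x,y;\xi')$ with $\xi'=\xi+\tau K_2^Ty$, and we list the components in \eqref{eq-F} and \eqref{eq-IF} in the order first, third, second. The maps which send $(x,y;\xi')$ to $(\I+\tau B)(\I-F)w$ and to $(\I+\tau B)w$ then have the matrices
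\[
Y=\begin{bmatrix}\theta Z&0\\0&\I\end{bmatrix}\qquad\text{and}\qquad X=\begin{bmatrix}M&*\\0&\I\end{bmatrix}+O(\theta),
\]
where $*$ does not depend on $\theta$ and
\[
Z=\tau\begin{bmatrix}2\eps\sigma D_1&\I+\eps L_0\\-\I-\eps L_0&2\eps\sigma^{-1}D_2\end{bmatrix},\qquad
M=\begin{bmatrix}\I&0\\0&\I-2\eps\tau^2L_1\end{bmatrix}.
\]
Hence $\I-F$ is similar to
\[
YX^{-1}=\begin{bmatrix}\theta ZM^{-1}+O(\theta^2)&O(\theta)\\O(\theta)&\I+O(\theta)\end{bmatrix}.
\]
Apply Lemma~\ref{lem-schur} with $\beta^2=\theta$ and $X_{12}=0$, $X_{21}=0$. It shows that $n$ eigenvalues of $F$ tend to zero, while the others are $1-\theta\nu+o(\theta)$ for the eigenvalues $\nu$ of $ZM^{-1}$. Consequently $r/\theta\to\alpha(ZM^{-1})$.\medskip

\noindent\textbf{2. The limit $\eps\to0$:}
We have
\[
ZM^{-1}=\tau\begin{bmatrix}0&\I\\-\I&0\end{bmatrix}
+\eps\tau\begin{bmatrix}2\sigma D_1&L_0+2\tau^2L_1\\-L_0&2\sigma^{-1}D_2\end{bmatrix}+O(\eps^2).
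\]
The first term has the eigenvalues $\pm i\tau$, with orthogonal eigenspaces consisting of the vectors $(x,\pm ix)/\sqrt2$. Passing to these coordinates shows that $ZM^{-1}-i\tau\I$ is similar to
\[
\begin{bmatrix}\eps\tau W+O(\eps^2)&O(\eps)\\O(\eps)&-2i\tau\I+O(\eps)\end{bmatrix}.
\]
By Lemma~\ref{lem-schur}, $n$ eigenvalues of $ZM^{-1}$ are $i\tau+\eps\tau\nu+o(\eps)$ for the eigenvalues $\nu$ of $W$. Since $ZM^{-1}$ is real, the other $n$ are their conjugates. Thus $\alpha(ZM^{-1})/\eps\to\tau\alpha(W)$.\medskip

\noindent\textbf{3. Removing the constraint:}
Choosing first $\eps$ and then $\theta$ small makes $r/(\theta\eps)$ as close to $\tau\alpha(W)$ as we like. The spectral radius is a continuous function of the matrix, and here it is bounded away from zero on $\Omega$. So the same holds for problem \eqref{regularized} with small $\eta$. This problem is quadratic if $W$ is symmetric.
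\end{proof}

The next lemma is the lattice argument from the proof of the Stone-Weierstrass theorem.

\begin{lemma}\label{lem-lattice}
Let $\mathcal P$ be $\Plin$ or $\Pquad$, and let $\varphi\in C(\Omega)$. Suppose that for all $(\sigma_0,\tau_0)\in\Omega$ and $\eps>0$ there is $\psi\in\mathcal P$ with
\[
\psi\ge\varphi-\eps\ \text{ on }\Omega,\qquad\psi(\sigma_0,\tau_0)\le\varphi(\sigma_0,\tau_0).
\]
Then $\varphi\in\mathcal P$.
\end{lemma}
\begin{proof}
Since $\alpha(\diag(W,W'))=\min\{\alpha(W),\alpha(W')\}$, the set $\mathcal P$ is closed under finite minima. Finitely many of the open sets $\{\psi<\varphi+\eps\}$ cover $\Omega$, and the minimum of the corresponding functions $\psi$ differs from $\varphi$ by at most $\eps$.
\end{proof}

\section{Stepsize landscapes of primal-dual Douglas-Rachford}\label{sec-landscapes}
\subsection{Linear problems}
Without symmetry of $P$ and $Q$ there is no restriction at all.

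\begin{theorem}\label{thm-lin}
Every continuous function $\varphi:\Omega\to[0,\infty)$ belongs to $\Llin$.
\end{theorem}
\begin{proof}
We show that every such function lies in $\Plin$. The theorem then follows from Lemma~\ref{lem-main}, applied to $\varphi/\tau$. Fix $(\sigma_0,\tau_0)\in\Omega$ and $M>0$, and put
\[
\kappa=\varphi(\sigma_0,\tau_0)/\sigma_0,\qquad p=M(\sigma/\sigma_0-\sigma_0/\sigma),\qquad q=M(\tau^2-\tau_0^2).
\]
For every $\ell>0$ the matrix
\[
W_\ell=\begin{bmatrix}\kappa\sigma&\ell p&i\ell q\\-\ell p&\ell^2\sigma&0\\ i\ell q&0&\ell^2\sigma\end{bmatrix}
\]
is a pencil. We apply Lemma~\ref{lem-schur} to $W_\ell/\ell^2$. As $\ell\to\infty$, the real parts of two eigenvalues of $W_\ell$ tend to $+\infty$, and the third eigenvalue tends to
\[
\psi(\sigma,\tau)=\kappa\sigma+(p^2+q^2)/\sigma .
\]
Hence $\psi\in\Plin$, and $\psi=\varphi$ at $(\sigma_0,\tau_0)$. Given $\eps>0$, we have $\kappa\sigma\ge\varphi-\eps$ in a neighborhood of this point. Outside the neighborhood we have $\psi\ge\varphi$ for large $M$. So Lemma~\ref{lem-lattice} applies.
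\end{proof}

\subsection{Quadratic problems}
For symmetric $P$ and $Q$ the ratio of the stepsizes can be made complex, and this leads to a restriction. Let $\Cp$ be the open right half-plane. Its Green function with pole at $a>0$ is
\[
\Phi(\sigma,a):=\log\Big|\frac{\sigma+a}{\sigma-a}\Big| .
\]
On $\Sigma\times\Sigma$ it is bounded from below by a constant $\Phi_0>0$. We use two classical results.
\begin{itemize}
\item \emph{Vesentini's theorem} (\cite{Vesentini}, \cite[Section 6.4]{Ransford}). If $F$ is a holomorphic matrix function on a planar domain, then $-\log\rho(F)$ is superharmonic or identically $+\infty$.
\item \emph{Balayage} (\cite[Chapter 5]{AG}). If $u\ge0$ is superharmonic on $\Cp$, there is a finite measure $\mu\ge0$ on $\Sigma$ such that $u=\int\Phi(\cdot,a)\,d\mu(a)$ on $\Sigma$ outside a polar set, and hence almost everywhere on $\Sigma$.
\end{itemize}

\begin{lemma}\label{lem-potential}
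Let $u_j\ge0$ be superharmonic on $\Cp$ and converge uniformly on $\Sigma$ to a continuous function $u:\Sigma\to[0,\infty)$. Then there is a finite measure $\mu\ge0$ on $\Sigma$ such that
\begin{equation}\label{potential}
u(\sigma)=\int_\Sigma\Phi(\sigma,a)\,d\mu(a)\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_j$ be the balayage measure of $u_j$. Since $\Phi_0\,\mu_j(\Sigma)\le\sup_\Sigma u_j$, a subsequence of $(\mu_j)$ converges weakly to a finite measure $\mu$. For an interval $I\subset\Sigma$ of length $h>0$, let $\Phi_I(a)$ be the mean of $\Phi(\cdot,a)$ over $I$. This is a continuous function of $a$, so passing to the limit gives
\[
\frac1h\int_Iu(\sigma)\,d\sigma=\int_\Sigma\Phi_I(a)\,d\mu(a).
\]
Now let $I\ni\sigma_0$ shrink to the point $\sigma_0$. Then $\Phi_I(a)\to\Phi(\sigma_0,a)$ for all $a$, and Fatou's lemma shows that $\Phi(\sigma_0,\cdot)$ is $\mu$-integrable. For $\sigma\in I$ we have
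\[
\log\frac{|\sigma_0-a|}{|\sigma-a|}\le\log\Big(1+\frac h{|\sigma-a|}\Big),
\]
and the mean of the right hand side over $I$ is at most $\int_{-1/2}^{1/2}\log(1+1/|x|)\,dx$. Hence $\Phi_I\le\Phi(\sigma_0,\cdot)+C$ with $C$ depending only on $\Sigma$. Dominated convergence yields \eqref{potential} at $\sigma_0$.
\end{proof}

\begin{theorem}\label{thm-quad}
For a continuous function $\varphi:\Omega\to[0,\infty)$ the following are equivalent.
\begin{itemize}
\item[(a)] $\varphi\in\Lquad$.
\item[(b)] For every $\tau\in\Gamma$, the function $\varphi(\cdot,\tau)$ is the restriction to $\Sigma$ of a nonnegative superharmonic function on $\Cp$.
\item[(c)] For every $\tau\in\Gamma$, the function $\varphi(\cdot,\tau)$ has the form \eqref{potential}.
\end{itemize}
\end{theorem}
\begin{proof}
Green potentials are superharmonic, so (c) implies (b). Lemma~\ref{lem-potential} with a constant sequence gives the converse.

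Next, fix a quadratic problem and $\tau>0$. For $\sigma\in\Cp$ the matrices $\tau\sigma P$ and $\tau Q/\sigma$ are normal with spectrum in $\Cp$, so their Cayley transforms are contractions. By \eqref{scaled}, $F(\tau\sigma,\tau/\sigma)$ extends to a holomorphic function of $\sigma\in\Cp$ with norm at most one. By Vesentini's theorem the rate extends to a nonnegative superharmonic function, provided it is finite somewhere. Lemma~\ref{lem-potential} now shows that (a) implies (c).

It remains to deduce (a) from (c). Since (c) is invariant under division by $\tau$, Lemma~\ref{lem-main} reduces this to proving $\varphi\in\Pquad$. We fix $(\sigma_0,\tau_0)\in\Omega$ and $\eps>0$ and construct the function required in Lemma~\ref{lem-lattice}. Let $\mu$ be the measure which represents $\varphi_0:=\varphi(\cdot,\tau_0)$.\medskip

\noindent\textbf{1. A discrete measure:}
We claim that there are a positive integer $q$ and a list $a_1,\dots,a_m\in\Sigma$, possibly empty and with every value occurring an even number of times, such that
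\begin{equation}\label{discrete}
u:=\frac1q\sum_{j=1}^m\Phi(\cdot,a_j)\qquad\text{satisfies}\qquad u\ge\varphi_0-\eps\ \text{ on }\Sigma,\qquad u(\sigma_0)\le\varphi_0(\sigma_0).
\end{equation}
The truncated kernels $\Phi^k=\min\{\Phi,k\}$ are continuous on $\Sigma\times\Sigma$, and $\int\Phi^k(\cdot,a)\,d\mu(a)$ increases to $\varphi_0$. By Dini's theorem we can fix $k$ such that the difference is at most $\eps/2$ on $\Sigma$. Partition $\Sigma$ into short intervals with $\sigma_0$ among the endpoints. Move the mass of each interval to its endpoint farther from $\sigma_0$, and round the resulting masses down to multiples of $2/q$. For a fine partition and large $q$, this changes the integral of $\Phi^k(\sigma,\cdot)$ by at most $\eps/2$, uniformly in $\sigma$. Since $\Phi\ge\Phi^k$, the first inequality in \eqref{discrete} follows. The second one holds because $\Phi(\sigma_0,a)$ is positive and decreases as $a$ moves away from $\sigma_0$.\medskip

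\noindent\textbf{2. A weighted cyclic shift:}
Let $n>m$ be odd and let $U$ be the cyclic shift on $\R^n$. It is orthogonal and does not have the eigenvalue $-1$, so $S:=\C(U)$ is skew-symmetric and $U=\C(S)$. Put
\[
E=\diag(\sqrt{a_1},\dots,\sqrt{a_m},0,\dots,0),\qquad Y=E^2/\sigma,\qquad V=U\,\C(Y).
\]
The matrix $V$ is a weighted cyclic shift, and its eigenvalues are the solutions of
\[
\zeta^n=\prod_{j=1}^m\frac{\sigma-a_j}{\sigma+a_j}=e^{-qu(\sigma)}\in[0,1].
\]
None of them is $-1$. Among them, $\operatorname{Re}\frac{1-\zeta}{1+\zeta}=\frac{1-|\zeta|^2}{|1+\zeta|^2}$ is smallest at the nonnegative solution. With $\tanh\infty=1$ we get
\[
\alpha(\C(V))=\tanh\frac{qu(\sigma)}{2n}.
\]
The functions $x\mapsto\frac{2n}q\tanh\frac{qx}{2n}$ are increasing, are at most $x$ for $x\ge0$, and converge to the identity uniformly on bounded sets as $n\to\infty$. By \eqref{discrete} we can thus fix $n$ such that
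\begin{equation}\label{h-bounds}
h:=\frac{2n}q\,\alpha(\C(V))\qquad\text{satisfies}\qquad h\ge\max\{0,\varphi_0-2\eps\}\ \text{ on }\Sigma,\qquad h(\sigma_0)\le\varphi_0(\sigma_0).
\end{equation}
\smallskip

\noindent\textbf{3. The shift as a Schur complement:}
From $V=\C(S)\C(Y)$ we obtain
\begin{align*}
\I-V&=2(\I+S)^{-1}(S+Y)(\I+Y)^{-1},\\
\I+V&=2(\I+S)^{-1}(\I+SY)(\I+Y)^{-1}.
\end{align*}
Furthermore $S+Y=S(\I+SY)+(\I-S^2)Y$ and $Y(\I+SY)^{-1}=E(\sigma\I+ESE)^{-1}E$. With $R:=(\I-S)E$ this gives
\[
\C(V)=(\I+S)^{-1}(S+Y)(\I+SY)^{-1}(\I+S)=S+R(\sigma\I+ESE)^{-1}R^T .
\]
For $M,\ell>0$ put $p=M(\tau^2-\tau_0^2)$ and
\[
X_\ell=\begin{bmatrix}S&\ell R&\ell p\I\\-\ell R^T&\ell^2(\sigma\I+ESE)&0\\-\ell p\I&0&\ell^2\sigma\I\end{bmatrix}.
\]
All eigenvalues of $\sigma\I+ESE$ have real part $\sigma>0$. Lemma~\ref{lem-schur}, applied to $X_\ell/\ell^2$, shows that the real parts of $2n$ eigenvalues of $X_\ell$ tend to $+\infty$ as $\ell\to\infty$. The others tend to the eigenvalues of $\C(V)+(p^2/\sigma)\I$. Therefore
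\begin{equation}\label{X-limit}
\alpha(X_\ell)\to\alpha(\C(V))+p^2/\sigma\qquad\text{uniformly on }\Omega .
\end{equation}
\smallskip

\noindent\textbf{4. A symmetric pencil:}
We have $X_\ell=\sigma D+T$, where $D$ is diagonal and nonnegative and $T=T_0+\tau^2T_1$ with real skew-symmetric $T_0,T_1$. Hence
\[
W=\sigma\begin{bmatrix}D&0\\0&D\end{bmatrix}+i\begin{bmatrix}0&T\\-T&0\end{bmatrix}
\]
is a symmetric pencil. On the vectors $(x,\mp ix)$ it acts as $\sigma D\pm T$, that is, as $X_\ell$ and $X_\ell^T$. So $\alpha(X_\ell)=\alpha(W)\in\Pquad$. The set $\Pquad$ is closed and invariant under positive factors, and \eqref{X-limit} shows that it contains
\[
\psi(\sigma,\tau)=h(\sigma)+\frac{2nM^2}{q}\,\frac{(\tau^2-\tau_0^2)^2}{\sigma}.
\]
By \eqref{h-bounds}, $\psi(\sigma_0,\tau_0)\le\varphi(\sigma_0,\tau_0)$. Since $\varphi$ is uniformly continuous, \eqref{h-bounds} also gives $\psi\ge\varphi-3\eps$ for $\tau$ in a neighborhood of $\tau_0$ which does not depend on $M$. For all other $\tau$ we have $\psi\ge\varphi$ if $M$ is large. Lemma~\ref{lem-lattice} now yields $\varphi\in\Pquad$.
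\end{proof}

\begin{corollary}\label{cor-lines}
Let $I\subset(0,\infty)$ be a compact interval, $\chi:I\to[0,\infty)$ continuous and $\eps>0$. Then there are a quadratic problem and $\lambda>0$ with
\[
|\lambda\,r(t,t)-\chi(t)|\le\eps\qquad\text{for all }t\in I .
\]
For any fixed $s_0>0$, the same is true with $r(t,s_0)$ or $r(s_0,t)$ in place of $r(t,t)$.
\end{corollary}
\begin{proof}
Constants are superharmonic, so every nonnegative continuous function of $\tau$ alone lies in $\Lquad$. Each of the three segments is contained in some $\Omega$, and $\tau$ is strictly increasing along it.
\end{proof}

The classical DR method behaves like a single hyperbola $ts=\mathrm{const}$.

\begin{corollary}\label{cor-classical}
For symmetric positive definite matrices $\hat A,\hat B$ let
\[
\hat r(t)=-\log\rho\big(\I+J_{t\hat B}(2J_{t\hat A}-\I)-J_{t\hat A}\big).
\]
A continuous function $u:\Sigma\to[0,\infty)$ is a uniform limit of positive multiples of such functions, with matrices of any size, if and only if it has the form \eqref{potential}.
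\end{corollary}
\begin{proof}
The iteration matrix $\frac12(\I+\C(t\hat B)\C(t\hat A))$ is holomorphic in $t\in\Cp$ and has norm at most one. So \eqref{potential} is necessary by Vesentini's theorem and Lemma~\ref{lem-potential}.

Conversely, Theorem~\ref{thm-quad} with $\Gamma=\{1\}$ approximates $u(t)$ by $\lambda r(t,1/t)$ for a quadratic problem. Let $D=\diag(\I,-\I)$. Since $DBD=B^T$, the orthogonal matrix $R=\C(B)D$ is symmetric. From $\C(Q/t)=-\C(tQ^{-1})$ we get $F(t,1/t)=\frac12(\I+R\,\C(t\hat A))$ with $\hat A=\diag(P,Q^{-1})$. Finally, $\hat B=\eta(\I+R)+\eta^{-1}(\I-R)$ is symmetric positive definite, and $\C(t\hat B)\to R$ uniformly on $\Sigma$ as $\eta\downarrow0$.
\end{proof}

\begin{remark}
A function of the form \eqref{potential} may have many high peaks, as $\min\{M,\sum_j\Phi(\cdot,a_j)\}$ shows. It cannot have a deep and narrow dip. Indeed, $u\ge\Phi_0\,\mu(\Sigma)$, and integrating \eqref{potential} gives
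\begin{equation}\label{harnack}
\int_\Sigma u(\sigma)\,d\sigma\le C_\Sigma\min_\Sigma u
\end{equation}
with a constant depending only on $\Sigma$. In particular, $\Lquad\ne\Llin$.
\end{remark}

\begin{remark}
The factor $\lambda$ cannot be dropped from Corollary~\ref{cor-lines}. Let $0<\delta\le\frac12$ and $\phi=\pi\delta/2$. For complex $t$ with $|\arg t|<\phi$ we have $\|\C(tB)\|^2\le(1+\sin\phi)/(1-\sin\phi)$. So for every quadratic problem, $r(\sigma^\delta,\sigma^\delta)+C\delta$ is nonnegative on $\Cp$, with an absolute constant $C$, and Vesentini's theorem applies to it. If $\sqrt{t-1}$ were a uniform limit of rates $r(t,t)$ on $[1,2]$, then $\sqrt{\sigma^\delta-1}+C\delta$ would satisfy \eqref{harnack} on $\Sigma=[1,2]$ by Lemma~\ref{lem-potential}. This fails for small $\delta$.
\end{remark}

\section{A lower bound for spectral stepsize search}\label{sec-search}
The results so far do not control $\lambda$, and the spectral radius describes only the asymptotic behavior. We now show that irregular landscapes also occur for actual iteration counts, and we measure what they cost. The \emph{halving time} of a linear problem is
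\[
N(t,s):=\min\{j\ge1:\|F(t,s)^j\|\le\tfrac12\}\ \ge\ \frac{\log2}{r(t,s)} .
\]
It is the number of iterations that halves the error from every starting point, measured in the norm $\|w\|_{\Delta^{-1}}=\|\Delta^{-1/2}w\|$ in which $F_\Delta$ is firmly non-expansive. For a direct sum of problems, both the spectral radius and the halving time are the maxima of those of the summands.

\subsection{A problem with one bad product of stepsizes}
Let $\gamma,\theta,h\in(0,1]$, $\kappa=\theta h/4800$ and $v=(1,1)^T/\sqrt2$. Consider the constrained problem
\begin{equation}\label{example}
P=\kappa vv^T,\qquad Q=0,\qquad K_1=\theta\begin{bmatrix}(1+\gamma^2)^{-1/2}&0\\0&1\end{bmatrix},\qquad K_2=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\end{equation}
Its iteration consists of two slow rotations, which are damped together by $P$. Their angles depend on $\tau$ in different ways and agree at $\tau=\gamma$. We have not optimized the constants.

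\begin{lemma}\label{lem-example}
Problem \eqref{example} has the following properties.
\begin{itemize}
\item[(a)] If $\sqrt{ts}=\gamma$, then $r(t,s)\le\theta^2$.
\item[(b)] If $t,s\in[\frac12,2]$ and $|\sqrt{ts}-\gamma|\ge h$, then $\|F(t,s)^j\|\le\frac{21}{19}e^{-j\kappa/24}$ for all $j\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $F_0$ be the matrix \eqref{constrained} with $P$ replaced by zero. For $j=1,2$ let $c_j$ and $l_j$ be the diagonal entries of $K_1$ and $K_2$, and put $m_j=\sqrt{1+\tau^2l_j^2}$. Let $e_j^\pm$ be the vectors with
\[
(x_j,\xi_j,y_j)=\frac1{\sqrt2\,m_j}\,(m_j,\ \mp i\tau l_j,\ \pm i)
\]
and all other coordinates zero. These four vectors are orthonormal. By \eqref{eq-F} and \eqref{eq-IF} they are eigenvectors of $F_0$ with eigenvalues $(1\pm i\omega_j)^{-1}$, where $\omega_j=\tau c_j/m_j$, that is,
\[
\omega_1=\frac{\tau\theta}{\sqrt{1+\gamma^2}},\qquad\omega_2=\frac{\tau\theta}{\sqrt{1+\tau^2}} .
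\]
Their orthogonal complement is spanned by the two vectors with $(x_j,\xi_j,y_j)=(0,1,\tau l_j)$, and $F_0$ vanishes on it by \eqref{eq-F}.

Put $\mu=t\kappa/(1+t\kappa)$ and $\hat v=(v,0,0)=\frac12(e_1^++e_1^-+e_2^++e_2^-)$. Since $\C(tP)=\I-2\mu vv^T$, we have
\[
F=F_0-\mu(2F_0-\I)\hat v\hat v^T .
\]
If $\tau=\gamma$, then $e_1^+-e_2^+$ is an eigenvector of $F_0$ and is orthogonal to $\hat v$. So $F$ has the eigenvalue $(1+i\omega_1)^{-1}$, and $r\le\frac12\log(1+\omega_1^2)\le\theta^2$. This is (a).

Under the assumptions of (b) we have $\theta/3\le\omega_j\le2$ and
\[
|\omega_1-\omega_2|=\frac{\omega_2\,|\tau-\gamma|\,(\tau+\gamma)}{\sqrt{1+\gamma^2}\,\big(\sqrt{1+\gamma^2}+\sqrt{1+\tau^2}\big)}\ge\frac{\theta}{\sqrt5}\cdot\frac{h/2}{2+\sqrt{10}}\ge\frac{\theta h}{24}.
\]
Hence the four eigenvalues $(1\pm i\omega_j)^{-1}$, which we call $\lambda_1,\dots,\lambda_4$, have mutual distances at least $d:=\theta h/120$. Moreover $\kappa/3\le\mu\le2\kappa=d/20$.

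The matrix $F$ vanishes on the orthogonal complement of the $e_j^\pm$. On their span it acts as $\Lambda-\mu Z$, where $\Lambda=\diag(\lambda_p)$ and $Z_{pq}=\zeta_p/4$ with $\zeta_p=2\lambda_p-1$. Since $|\zeta_p|=1$, the matrix $Z$ has Frobenius norm one. Let $Z_0$ be its diagonal part. Define $X$ by $X_{pp}=0$ and $X_{pq}=Z_{pq}/(\lambda_p-\lambda_q)$ for $p\ne q$. Then $\|\mu X\|\le\mu/d\le1/20$ and $\Lambda X-X\Lambda=Z-Z_0$. With $T=\I+\mu X$ it follows that
\[
(\Lambda-\mu Z)T=T(\Lambda-\mu Z_0)+\mu^2(XZ_0-ZX).
\]
The diagonal matrix $\Lambda-\mu Z_0$ has the entries $\frac12+(\frac12-\frac\mu4)\zeta_p$. Therefore
\[
\|T^{-1}(\Lambda-\mu Z)T\|\le1-\frac\mu4+\frac{20}{19}\cdot\frac{2\mu}{20}\le1-\frac\mu8\le e^{-\kappa/24}.
\]
Together with $\|T\|\,\|T^{-1}\|\le21/19$ this proves (b).
\end{proof}

\begin{proposition}\label{prop-block}
There is an absolute constant $C_1$ with the following property. Let $N\ge1$ be an integer, $\delta\in(0,1]$ and $t',s'>0$. Let $\mathcal T\subset[\frac12,2]$ be a finite set with $|\log(\sqrt{t's'}/t)|\ge\delta$ for all $t\in\mathcal T$. Then there is a quadratic problem with square and invertible $K$ such that
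\begin{equation}\label{block}
\|F(t,t)^N\|<\frac12\ \text{ for all }t\in\mathcal T,\qquad r(t',s')<\frac{C_1}{N+\delta^2N^2}.
\end{equation}
\end{proposition}
\begin{proof}
If $K$ is invertible, the quadratic problem $(P^{-1},Q^{-1},-K^{-T})$ has the operators $A^{-1}$ and $B^{-1}$. By \eqref{scaled} and $\C(X^{-1})=-\C(X)$, its iteration matrix at $(1/t,1/s)$ equals that of $(P,Q,K)$ at $(t,s)$. The assumptions are invariant under inversion of all stepsizes, so we may assume that $\gamma:=\sqrt{t's'}\le1$.

The scalar problem $P=Q=4/N$, $K=0$ has
\[
F(t,s)=\diag\big((1+4t/N)^{-1},(1+4s/N)^{-1}\big).
\]
It satisfies $\|F(t,t)^N\|\le1/3$ on $\mathcal T$, and $r(t',s')\le4/N$ because $\min\{t',s'\}\le1$. Put $C_0=460800$ and $C_1=2C_0^2$. If $\delta N<C_0$, then $N+\delta^2N^2\le(1+C_0)N$, and the scalar problem satisfies \eqref{block}.

If $\delta N\ge C_0$, we take its direct sum with \eqref{example} for $h=\delta/4$ and $\theta=C_0/(\delta N)$. Then $\kappa=24/N$, and $|t-\gamma|\ge\frac12(1-e^{-\delta})\ge h$ for $t\in\mathcal T$. Lemma~\ref{lem-example} gives $\|F(t,t)^N\|\le21/(19e)<1/2$ on $\mathcal T$ and
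\[
r(t',s')\le\min\Big\{\frac4N,\frac{C_0^2}{\delta^2N^2}\Big\}\le\frac{4+C_0^2}{N+\delta^2N^2}.
\]
We make $K$ square by adding two dual coordinates, each with $Q=4/N$ and a zero row in $K$. This preserves \eqref{block}.

Finally, \eqref{block} consists of finitely many strict inequalities. They survive the regularization \eqref{regularized} with small $\eta$, and a small perturbation which makes $K$ invertible.
\end{proof}

\subsection{The number of trials}
The heuristic of \cite{LMN} takes an eigenvector $z=(z_1,z_2)$ of $H_\Delta$ and proposes the stepsizes $t=\|z_1\|/\|Pz_1\|$ and $s=\|z_2\|/\|Qz_2\|$. The following model contains the repeated use of this step with dominant eigenvectors, under any safeguards. It also contains grid search and any derivative-free minimization of $\rho(H_\Delta)$.

\begin{definition}[Spectral search]
A \emph{trial} at $(t,s)$ returns $N(t,s)$, an eigenvalue of $H_\Delta$ of largest modulus, a corresponding eigenvector $z$, and the vectors $Az$ and $Bz$. The choice among several dominant eigenpairs is regarded as part of the problem. A \emph{search with $k$ trials} is a possibly randomized procedure which knows the dimensions of the problem, makes $k$ trials at adaptively chosen points of $(0,\infty)^2$, and then outputs a point of $(0,\infty)^2$.
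\end{definition}

To see that the lower bound below is sharp, we need an estimate in the opposite direction. The matrix $T$ in its proof is the change of variables from \cite{LT}, which is called a fixed-point relocator in \cite{ABDT}.

\begin{lemma}\label{lem-upper}
Let $t,t'\in[1,2]$ and $|t-t'|\le\delta$ with $\delta\in(0,1]$. If a linear problem satisfies $N(t,t)\le N$ for an integer $N$, then $N(t',t')\le13N+800\,\delta^2N^2$.
\end{lemma}
\begin{proof}
Write $F=F(t,t)$, $G=F(t',t')$ and $\beta=t/t'-1$, so that $|\beta|\le\delta$. The matrix
\[
T=(\I+tA)J_{t'A}=\I+\beta(\I-J_{t'A})
\]
has norm at most $2$. So does $T^{-1}$, which has the same form with $t$ and $t'$ exchanged. From $\I-F=tJ_{tB}(A+B)J_{tA}$ and the corresponding formula for $G$ we get $(\I-F)T=(\I+\beta J_{tB})(\I-G)$. Hence
\[
TG-FT=\tfrac\beta2\big(\C(tB)+\C(t'A)\big)(\I-G).
\]
Let $\|w\|=1$ and $x=\|G^{3N}w\|$. Since $G$ is firmly non-expansive, $\sum_{j<3N}\|(\I-G)G^jw\|^2\le1-x^2$. Telescoping and the Cauchy-Schwarz inequality give
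\[
\frac x2\le\|TG^{3N}w\|\le\|F^{3N}Tw\|+\delta\sum_{j<3N}\|(\I-G)G^jw\|\le\frac14+\delta\sqrt{3N(1-x^2)}.
\]
So either $x\le3/4$ or $1-x^2\ge1/(192\,\delta^2N)$. Thus $\|G^{3N}\|^2\le1-\eta$ with $\eta=\min\{7/16,\,1/(192\,\delta^2N)\}$, and $N(t',t')\le3N\lceil\eta^{-1}\log4\rceil\le13N+800\,\delta^2N^2$.
\end{proof}

\begin{theorem}\label{thm-search}
There is an absolute constant $c>0$ such that the following holds for all integers $N,k\ge1$. Let $\mathcal Q_N$ be the class of quadratic problems, of any dimension, with $N(t,t)\le N$ for some $t\in[1,2]$.
\begin{itemize}
\item[(a)] For every search with $k$ trials there is a problem in $\mathcal Q_N$ on which, with probability at least $1/2$, the output $(t,s)$ satisfies
\[
N(t,s)\ge\frac{\log2}{r(t,s)}\ge c\,\Big(N+\frac{N^2}{k^2}\Big).
\]
\item[(b)] There is a deterministic search with $k$ trials whose output satisfies $N(t,s)\le13N+200N^2/k^2$ on every problem in $\mathcal Q_N$.
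\end{itemize}
\end{theorem}
\begin{proof}
For (b), try $t=s$ at the midpoints of $k$ equal subintervals of $[1,2]$ and output the point with the smallest halving time. Lemma~\ref{lem-upper} applies with $\delta=1/(2k)$.

For (a), put
\[
n=4k+2,\qquad t_i=2^{i/n}\ \ (1\le i\le n),\qquad\delta=\frac1{18k},\qquad r_0=\frac{C_1}{N+\delta^2N^2}.
\]
\smallskip

\noindent\textbf{1. A problem which is slow for all stepsizes:}
Let $\mathcal B_0$ be the scalar problem with $P=Q=4/N$ and with $K\ne0$ so small that its halving time is at most $N$ at all points $(t_i,t_i)$. For this problem,
\[
(1-\rho(F))^2\le|\det(\I-F)|=\frac{ts\,(PQ+K^2)}{(1+tP)(1+sQ)(1+tsK^2)}\le C\min\{t,s,1/t,1/s\}
\]
with $C$ independent of $t$ and $s$. So its rate is smaller than $r_0$ outside a compact subset of $(0,\infty)^2$.

For a point $(t',s')$ of this compact set, choose $i$ such that $\log t_i$ is nearest to $\log\sqrt{t's'}$. For $j\ne i$ we then have $|\log(\sqrt{t's'}/t_j)|\ge(\log2)/(2n)\ge\delta$. Proposition~\ref{prop-block} provides a problem whose halving time is at most $N$ at $(t_j,t_j)$ for all $j\ne i$, and whose rate is smaller than $r_0$ in a neighborhood of $(t',s')$. We give it the label $i$.

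Finitely many of these neighborhoods cover the compact set. Let $\mathcal B_1,\dots,\mathcal B_M$ be the corresponding problems and put $\Pi=\mathcal B_0\oplus\mathcal B_1\oplus\dots\oplus\mathcal B_M$. The rate of $\Pi$ is smaller than $r_0$ on all of $(0,\infty)^2$.\medskip

\noindent\textbf{2. Problems with a good stepsize:}
Let $\Pi_i$ arise from $\Pi$ by replacing every summand with label $i$ by copies of $\mathcal B_0$, as many as are needed to keep the dimensions. This is possible because all matrices $K$ are square. Every summand of $\Pi_i$ has halving time at most $N$ at $(t_i,t_i)$. Hence $\Pi_i\in\mathcal Q_N$.\medskip

\noindent\textbf{3. The search rarely sees a difference:}
Fix a dominant eigenpair for every $\mathcal B_j$ and every $(t,s)$. On a direct sum, let a trial return the eigenpair of the first summand with maximal spectral radius, with the eigenvector padded by zeros.

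Run the search on $\Pi$. At each trial, mark the first summand with maximal spectral radius and the first summand with maximal halving time. At the output, mark the first summand with maximal spectral radius. The marked summands carry at most $2k+1=n/2$ labels. So there is an index $i$ such that, with probability at least $1/2$, no marked summand has the label $i$.

In this event all marked summands are present in $\Pi_i$, at the same coordinates. They are still the first maximizers, since the new summands are copies of $\mathcal B_0$, which comes first in both problems. By induction over the trials, the search with the same random choices receives the same answers on $\Pi_i$ as on $\Pi$, and it has the same output. At this output the rate of $\Pi_i$ equals that of $\Pi$ and is smaller than $r_0$. This proves (a) with $c=(\log2)/(18^2C_1)$.
\end{proof}

Thus, to reach a halving time of order $N$ on $\mathcal Q_N$, a number of trials of order $\sqrt N$ is necessary and sufficient. With a bounded number of trials, the iteration count may be squared. In the worst case, the dominant eigenvectors improve on a uniform grid by no more than a constant factor.

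\begin{remark}
The dimension of the problems in Theorem~\ref{thm-search} depends on $N$ and $k$, and the theorem does not apply to procedures which read the matrices $P$, $Q$ and $K$. It covers the eigenvector heuristic from which the rule of \cite{LMN} is derived. The implemented rule replaces the eigenvector by the current iterate and is not itself a search in our sense.
\end{remark}

\end{document}
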